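# A Sharp Bound for Centered Newton Steps on Semidefinite Complementarity Problems without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a monotone linear complementarity problem the Tapia indicators of a degenerate pair tend to 1/2, so a full Newton step leaves one quarter of that pair's product. We study how far this extends to strictly feasible monotone semidefinite complementarity problems of order $n$, for asymptotically centered iterates. The identification property fails: all but $O(\log n)$ indicators can equal 0 or 1 while all but $O(\log n)$ directions are degenerate. The constant 1/4 nevertheless survives. Without a strictly complementary solution, a feasible Newton step of length at most one asymptotically leaves a fraction of the gap that exceeds $1/(8n)$ for every $n$, and is at least $1/(4n)$ once $n$ exceeds an absolute constant. The second bound is attained, and it is false for $n=2$. For semidefinite programs of sufficiently large order we also find the least possible fraction exactly.

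**Keywords:** Interior-point methods, Tapia indicators, Semidefinite programming, Strict complementarity.

**Abbreviated Title:** Newton Steps for Degenerate Semidefinite Problems.

**AMS(MOS) subject classifications:** 90C22, 90C33, 90C51

## 1 Introduction

We study the monotone semidefinite linear complementarity problem

$$\text{Find }(X,Y)\in\mathcal F\text{ such that }X\succeq0,\quad Y\succeq0,\quad X\bullet Y=0. \tag{1.1}$$

Here $X$ and $Y$ are real symmetric matrices of order $n$, and $X\bullet Y=\operatorname{tr}XY$. The set $\mathcal F$ is a translate of a subspace $\mathcal L$ of dimension $n(n+1)/2$ such that $U\bullet U'\ge0$ for all $(U,U')\in\mathcal L$. We assume throughout that $\mathcal F$ contains a *strictly feasible* pair, that is, one with $X,Y\succ0$.

Semidefinite programs correspond to $\mathcal L=L\times L^\perp$. The monotone linear complementarity problem (LCP) corresponds to the equation $Y=\operatorname{Diag}(M\operatorname{diag}X+q)$. We define the *defect* of (1.1) by

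$$d=n-\max\{\operatorname{rank}(X+Y):(X,Y)\text{ solves (1.1)}\}.$$

A strictly complementary solution exists exactly when $d=0$. For an LCP, $d$ counts the degenerate pairs, which are those with $x_i=y_i=0$ at every solution.

The Tapia indicators [18] are the ratios of the variables after and before a Newton step. Building on Monteiro and Wright [12], El-Bakry, Tapia, and Zhang [3] showed that for the LCP they tend to 1/2 on degenerate pairs, and to 0 or 1 on the others. Each degenerate pair therefore keeps a quarter of its product, which is the origin of the $Q_1$-factor 1/4 in [3]. At a central point all the products are equal, and the step asymptotically leaves the fraction $d/(4n)$ of the gap. Mizuno [10] and Sturm [16] recovered superlinear convergence by modifying the step.

For semidefinite problems with $d=0$, superlinear convergence of asymptotically centered predictor-corrector methods was proved by Kojima, Shida, and Shindoh [7] and by Luo, Sturm, and Zhang [9]. For $d>0$, most of what is known concerns the central path. Its derivative can be unbounded [4], and the exponents in the error bounds and in its expansion can be exponentially small [1, 17]. Da Cruz Neto, Ferreira, and Monteiro [2] analyzed a class in which the degenerate blocks have size $\sqrt\mu$. Sremac, Woerdeman, and Wolkowicz [15] used ratios of successive eigenvalues to bound ranks and singularity degrees. Recently Mohammad-Nezhad, Sampourmahani, and Terlaky [11] obtained superlinear convergence from higher-order predictors under a regularity condition. We know of no earlier lower bound for the ordinary Newton step that depends on $n$ alone.

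The argument for the LCP does not give such a bound. We exhibit semidefinite programs in which almost all diagonal blocks vanish at every solution, in both $X$ and $Y$, although a full Newton step makes those blocks exactly complementary. A lower bound must therefore come from the interaction between blocks.

We show that the indicators converge along asymptotically centered iterates. So does the least fraction of the gap left by a feasible Newton step of length at most one. Its limit $\rho$ is zero if $d=0$. If $d>0$, we prove the following.

- For every $n$, $\rho>1/(8n)$.
- For all $n$ above an absolute constant, $\rho\ge1/(4n)$. This bound is attained, and it fails for $n=2$.
- For semidefinite programs of order above an absolute constant, the least possible value of $\rho$ is $(\sqrt{2p+1}-\sqrt{2p})^2$, where $p=\lfloor(n-1)/2\rfloor$.

We do not compute these absolute constants.

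Section 2 describes the algorithm and the indicators. Section 3 proves convergence and the lower bounds. Section 4 contains the examples, and Section 5 concludes.

## 2 The Algorithm and the Matrix Indicator

By Kojima, Shindoh, and Hara [8], for each $\mu>0$ there is a unique strictly feasible pair with $X(\mu)Y(\mu)=\mu I$, and it depends smoothly on $\mu$. This *central path* is semialgebraic, so its entries have convergent Puiseux expansions at $\mu=0$; see, for instance, [1]. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the spectral, Frobenius, and trace norms.

**Algorithm 2.1 (Predictor-Corrector Method)**

*Start from a strictly feasible pair $(X^0,Y^0)$. For $k=0,1,\dots$, put $\mu_k=X^k\bullet Y^k/n$ and do the following.*

1. *Let $W\succ0$ satisfy $WY^kW=X^k$. Compute the Newton direction in the form of Nesterov and Todd [13]:*
$$(\Delta X^k,\Delta Y^k)\in\mathcal L,\qquad \Delta X^k+W\Delta Y^kW=-X^k. \tag{2.1}$$
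2. *Choose $\alpha^k\in(0,1]$ such that $(X^k,Y^k)+\alpha^k(\Delta X^k,\Delta Y^k)$ is strictly feasible. Denote the supremum of these steplengths by $\hat\alpha^k$.*
3. *Move to any strictly feasible pair $(X^{k+1},Y^{k+1})$ whose gap is at least that of the pair in Step 2.*

System (2.1) has a unique solution, by monotonicity and a dimension count. Step 3 covers any number of pure centering steps, since these do not reduce the gap. Our assumptions on the iterates are the following.

**(A1)** $\mu_k\to0$.

**(A2)** The eigenvalues of $X^kY^k/\mu_k$ tend to 1.

**The Tapia indicators** are the eigenvalues of

$$T^k=(X^k)^{-1/2}(X^k+\Delta X^k)(X^k)^{-1/2}.$$

At a central point the solution of (2.1) is $-\mu(X'(\mu),Y'(\mu))$. We denote the indicator matrix there by $T(\mu)$. The corresponding matrix for $Y$ is $I-T(\mu)$.

For comparison we recall the result for the LCP. Our proofs do not use it.

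**Proposition 2.1 (El-Bakry–Tapia–Zhang [3], Monteiro–Wright [12])** *Consider strictly feasible iterates of the primal-dual Newton method for a monotone LCP. Suppose that $x^Ty$ and the centering parameter tend to zero, and that $x_iy_i\ge\gamma x^Ty$ for all $i$ and a fixed $\gamma>0$. Then $(x_i+\Delta x_i)/x_i$ tends to 1 if $x_i>0$ at some solution, to 0 if $y_i>0$ at some solution, and to 1/2 otherwise.*

## 3 The Rate in the Absence of Strict Complementarity

We first encode the end of the central path in one nonsymmetric matrix. For a real matrix $G$ of order $n$, put

$$V=\tfrac12(G+G^T),\qquad K=\tfrac12(G-G^T),\qquad g(s)=\|e^{sG/2}\|_F^2.$$

We call $G$ *admissible* if it is diagonalizable with real eigenvalues $\beta_1,\dots,\beta_n\in[-1,1]$ and, for some $m\ge0$,

$$\tfrac12\big(g(s)+g(-s)\big)=m+(n-m)\cosh s\qquad\text{for all real }s. \tag{3.1}$$

Since $g''(0)=\operatorname{tr}V^2$, this forces $m=\operatorname{tr}(I-V^2)\le n$.

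**Lemma 3.1** *As $\mu\to0$, the eigenvalues of $T(\mu)$ converge to numbers $t_1,\dots,t_n$. There is an admissible $G$ whose symmetric part $V$ has the eigenvalues $1-2t_i$. Exactly $d$ of the $\beta_i$ lie in $(-1,1)$. For a semidefinite program, $m=0$.*

**Proof:** Monotonicity gives $X(\mu)\bullet Y(\nu)+X(\nu)\bullet Y(\mu)\le n(\mu+\nu)$. Hence

$$X(\mu)\preceq n(1+\mu/\nu)X(\nu)\qquad\text{for all }\mu,\nu>0. \tag{3.2}$$

In particular, $\frac{\mu}{2n}X(1)\preceq X(\mu)\preceq2nX(1)$ for $\mu\le1$. For each $v\ne0$, the function $v^TX(\mu)v$ is therefore asymptotic to a positive multiple of $\mu^{a(v)}$, with $a(v)\in[0,1]$.

By the triangle inequality, the sets $\{v:a(v)\ge a\}\cup\{0\}$ are nested subspaces. Choose a basis such that each of them is spanned by basis vectors. A congruence of $X$, with the dual congruence of $Y$, makes this the standard basis $e_1,\dots,e_n$. It preserves monotonicity, the defect, and the indicators. Put $a_i=a(e_i)$, $\Lambda(\mu)=\operatorname{diag}(\mu^{a_i/2})$, and

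$$X(\mu)=\Lambda(\mu)C(\mu)\Lambda(\mu).$$

The positive definite matrix $C(\mu)$ has a bounded diagonal, so it is bounded. Its Puiseux expansion shows that it has a limit $C\succeq0$ and that $\mu C'(\mu)\to0$.

We claim that $C\succ0$. From (3.2) we get $\Lambda(2)C\Lambda(2)\preceq3nC$, so $\ker C$ is invariant under $\Lambda(2)$. A nonzero kernel would thus contain a vector $v\neq 0$ supported on indices with one common exponent $a$. By the choice of basis $a(v)=a$, so $v^TCv>0$. This contradiction proves the claim.

Define

$$\beta_i=2a_i-1,\qquad B=\operatorname{diag}(\beta_i),\qquad G=C^{-1/2}BC^{1/2}.$$

The eigenvalues of $I-2T(\mu)$ are those of the pencil $(2\mu X'-X,\,X)$. They converge to those of the pencil $(\frac12(BC+CB),\,C)$, which are the eigenvalues of $V$.

To prove (3.1), put $\Phi_{ij}=C_{ij}(C^{-1})_{ij}$. Then

$$g(s)=\sum_{i,j}\Phi_{ij}e^{s(\beta_i+\beta_j)/2},\qquad 
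\lim_{\mu\to0}\frac{X(e^{2s}\mu)\bullet Y(e^{2s'}\mu)}{\mu}=e^{s+s'}g(s-s').$$

For $x\ge0$ let

$$w_x=\sum\{\Phi_{ij}:|\beta_i+\beta_j|=2x\}.$$

Take finitely many real numbers $c_l,s_l$ and set $\chi(x)=\sum_lc_le^{(1+x)s_l}$. If $\chi(-1)=0$, then $\sum_lc_l(X(e^{2s_l}\mu),Y(e^{2s_l}\mu))\in\mathcal L$. In the limit, monotonicity gives

$$\sum_{x\ge0}w_x\,\chi(x)\chi(-x)\ge0,$$

with equality for a semidefinite program. Distinct exponentials are linearly independent, so the values of $\chi$ on any finite set can be prescribed freely. It follows that

$$w_x=0\quad(0<x<1),\qquad w_0\ge0, \tag{3.3}$$

and that $w_0=0$ for a semidefinite program. Since $g(0)=n$, we obtain (3.1) with $m=w_0$.

Finally, the central path converges to a solution $(X^*,Y^*)$ whose ranks are the numbers of indices with $a_i=0$ and $a_i=1$, respectively. For any solution $(\bar X,\bar Y)$, monotonicity gives $\bar X\bullet Y(\mu)+X(\mu)\bullet\bar Y\le n\mu$. Thus

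$$\bar X\preceq nX(\mu),\qquad \bar Y\preceq nY(\mu). \tag{3.4}$$

So $X^*$ and $Y^*$ have maximal ranks, which proves the statement about $d$. ∎

Define

$$\bar\alpha=\min\Big(1,\frac{2}{1+\|V\|}\Big),\qquad \varphi(\alpha)=1-\alpha+\frac{\alpha^2m}{4n},\qquad \rho=\varphi(\bar\alpha). \tag{3.5}$$

Since $m=4\sum_it_i(1-t_i)$, these quantities depend only on the $t_i$, and

$$n\rho=\sum_{i=1}^n(1-\bar\alpha t_i)\big(1-\bar\alpha(1-t_i)\big). \tag{3.6}$$

Every factor in (3.6) is nonnegative. The next result identifies $\rho$ as the best $Q_1$-factor available under (A1)–(A2).

**Corollary 3.1** *Let the iterates of Algorithm 2.1 satisfy (A1)–(A2). Then the Tapia indicators converge to $t_1,\dots,t_n$, and*

$$\liminf_{k\to\infty}\mu_{k+1}/\mu_k\ge\rho.$$

*If in addition $\alpha^k/\hat\alpha^k\to1$ and Step 3 preserves the gap, then $\mu_{k+1}/\mu_k\to\rho$.*

**Proof:** Scale primal matrices on both sides by $X(\mu_k)^{-1/2}$, and dual matrices by $Y(\mu_k)^{-1/2}$. This divides inner products by $\mu_k$, preserves the form of (2.1), and maps the central point to $(I,I)$. We drop the index $k$ on scaled quantities.

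Monotonicity gives $\operatorname{tr}X+\operatorname{tr}Y\le2n$. By (A2), $(1-\delta)X^{-1}\preceq Y\preceq(1+\delta)X^{-1}$ with $\delta\to0$. Hence $\operatorname{tr}(X+X^{-1})\le2n/(1-\delta)$, and $X,Y,W\to I$.

The scaled direction at the central point is $(T(\mu_k)-I,-T(\mu_k))$, which is bounded. Let $(U,U')$ be the difference between $(\Delta X,\Delta Y)$ and this direction. Equation (2.1) gives $\|U+U'\|_F=o(1)(1+\|U'\|_F)$. Monotonicity gives $\|U\|_F^2+\|U'\|_F^2\le\|U+U'\|_F^2$. Therefore $U,U'\to0$.

It follows that the indicators converge, that $\hat\alpha^k\to\bar\alpha$, and that Step 2 multiplies the gap by $\varphi(\alpha^k)+o(1)$. Both conclusions follow because $\varphi$ decreases on $[0,1]$. ∎

The next lemma separates the square-root case, studied for semidefinite programs in [2], from all other cases. The midpoint property in its proof is a signed version of the one defining Reznick's mediated sets [14].

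**Lemma 3.2** *For the matrix $G$ of Lemma 3.1, one of the following holds.*

1. *All $\beta_i$ belong to $\{-1,0,1\}$. In this case $V$ has $d$ zero eigenvalues. Its other eigenvalues equal $\pm1$ or form pairs $\pm\sqrt{1+\kappa_j}$, where $\kappa_j>0$ and $2\sum_j\kappa_j=d-m$.*
2. *We have $n\ge2$, and $1/3\le|\beta_i|\le2/3$ for some $i$.*

**Proof:** Suppose that all $\beta_i\in\{-1,0,1\}$. Let $J=\{i:\beta_i=0\}$ and let $J'$ be its complement. The rows of $\Phi$ sum to 1 and $w_{1/2}=0$, so $\operatorname{tr}\big(C_{JJ}(C^{-1})_{JJ}\big)=d$. By the Schur complement formula, $(C^{-1})_{JJ}\succeq C_{JJ}^{-1}$, with equality only if $C_{JJ'}=0$. Hence $C_{JJ'}=0$, and $J$ contributes $d$ zero eigenvalues to the pencil $(\frac12(BC+CB),C)$.

Changes of basis within the classes $\beta_i=-1$ and $\beta_i=1$ make their diagonal blocks in $C$ identity matrices. A singular value decomposition then makes the block between them diagonal, with entries $\sigma_j\in[0,1)$. Each positive $\sigma_j$ contributes the eigenvalues $\pm(1-\sigma_j^2)^{-1/2}$, and the remaining eigenvalues are $\pm1$. The formula for $\sum_j\kappa_j$ follows from $m=\operatorname{tr}(I-V^2)$.

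Now suppose that $x=|\beta_i|\in(0,1)$ for some $i$. The Schur product $\Phi$ is positive definite, so the terms of $w_x$ with two equal eigenvalues have a positive sum. By (3.3), there must be *distinct* eigenvalues $\beta_j,\beta_l$ with $|\beta_j+\beta_l|=2x$. After changing both signs if necessary, we obtain numbers $b<x<b'\le1$ with $b+b'=2x$, such that $|b|$ and $b'$ are moduli of eigenvalues.

Apply this to the largest modulus $x<1$. Then $b'=1$ and $|2x-1|\le x$, so $x\ge1/3$. If $x\le2/3$, we are done. Otherwise apply it to the smallest modulus $x'>2/3$. Then $1/3<2x'-1\le b<x'$, and hence $b\le2/3$. ∎

If $d=0$, the first case holds and there are no pairs, since $m\ge0$. Then all $t_i\in\{0,1\}$ and $\rho=0$. If $d>0$, the indicators miss this pattern by an amount independent of the data and of $n$.

To prove this we use the operator $\mathcal A(U)=\frac12(GU+UG^T)$ on symmetric matrices. Its adjoint is $\mathcal A^*(U)=\frac12(G^TU+UG)$, and $g(s)=I\bullet e^{s\mathcal A}I$. Consequently, for every real polynomial $f$,

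$$\big(f(\mathcal A^*)I\big)\bullet\big(e^{s\mathcal A}f(\mathcal A)I\big)=f(d/ds)^2g(s). \tag{3.7}$$

**Lemma 3.3** *Let $G$ be admissible, and put $P=I-V^2$ and $Q=\frac12(VK-KV)$. Then $\|Q\|_F\le\|P\|_F$. Moreover, if problem (1.1) has $d>0$, then*

$$\Big(\sum_it_i^2(1-t_i)^2\Big)^{1/2}\ge\frac{\sqrt2}{9}. \tag{3.8}$$

**Proof:** We have $I-\mathcal A^2I=P+Q$ and $I-\mathcal A^{*2}I=P-Q$. Apply (3.7) with $f(x)=1-x^2$ at $s=0$. Only even derivatives of $g$ occur, so (3.1) gives

$$\|P\|_F^2-\|Q\|_F^2=m\ge0.$$

Since $P$ commutes with $V$, we also have $P\bullet Q=0$. Hence $\|P-Q\|_F\le\sqrt2\,\|P\|_F$.

If $d>0$, Lemma 3.2 provides a unit vector $u$ with $Gu=\beta u$ and $|\beta|\le2/3$. In fact the smallest modulus $x$ of an eigenvalue is at most $1/3$. To see this, suppose $x>1/3$ and take $b,b'$ as in the preceding proof. Then $b<x$ and $b\ge2x-1>-x$, contradicting minimality. We may thus choose $|\beta|\le1/3$, and

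$$u^T(P-Q)u=1-u^TVGu=1-\beta^2\ge8/9.$$

The eigenvalues of $P$ are $4t_i(1-t_i)$, so (3.8) follows. ∎

The main step is to exclude the second case of Lemma 3.2 when $n$ is large and the Newton step is nearly full. The proof uses two classical tools from the theory of nonselfadjoint operators, Carleman's resolvent estimate and Livšic's characteristic function; see [5, 6]. We derive the properties that we need.

**Lemma 3.4** *For every $c>0$ there is an $N(c)$ with the following property. If $G$ is admissible of order $n\ge N(c)$, with $m\le c$ and $\|V\|\le1+c/n$, then no eigenvalue of $G$ has modulus in $[1/3,2/3]$.*

**Proof:** Suppose that there are counterexamples with $n\to\infty$. Replace $G$ by $G\oplus(-G)$, which doubles $n$, $m$, and $c$. We may then assume that $G$ has an eigenvalue $\beta\in[1/3,2/3]$ and that

$$g(s)=m+(n-m)\cosh s. \tag{3.9}$$

Put $r=1+c/n$ and assume $r\le3/2$. Constants in $O(\cdot)$ depend only on $c$.

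*Step 1. The matrix $G$ is a bounded perturbation of a normal matrix.*

Since $P\succeq-(r^2-1)I$ and $\operatorname{tr}P=m$, we have

$$\|Q\|_F\le\|P\|_F\le\|P\|_1\le m+2n(r^2-1)=O(1).$$

At most $\frac43\|P\|_1$ eigenvalues of $V$ lie in $[-\frac12,\frac12]$. This interval therefore contains an open interval of length $\delta\ge(1+2\|P\|_1)^{-1}$ that is free of eigenvalues. Let $S$ equal $+1$ on the eigenspaces of $V$ above that interval and $-1$ on those below it. The inequality $|v-1|\le2|1-v^2|$ for $v\ge-\frac12$, and its mirror image, give

$$\|V-S\|_1\le2\|P\|_1=O(1).$$

Write $K=K_0+K_1$, where $K_0$ commutes with $S$ and $K_1$ anticommutes with $S$. In an eigenbasis of $V$ we have $Q_{ij}=\frac12(v_i-v_j)K_{ij}$. Thus $\|K_1\|_F\le2\|Q\|_F/\delta=O(1)$.

The matrix $G_0=S+K_0$ is normal, and its spectrum lies on the lines $\operatorname{Re}z=\pm1$. The difference $E=G-G_0=(V-S)+K_1$ satisfies

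$$\|E\|_F=O(1),\qquad |\operatorname{tr}UE|=O(\|U\|)\quad\text{whenever }US=SU, \tag{3.10}$$

because $\operatorname{tr}UK_1=0$ for such $U$.

*Step 2. We have $\|K\|_F=O(1)$, and the resolvent of $G$ is bounded away from $[-1,1]$.*

Diagonalizing $G_0$ gives

$$\int_{-\infty}^{\infty}\|(iy-G_0)^{-1}E\|_F^2\,dy=\pi\|E\|_F^2.$$

So there is a $y\in[1,\,2+4\pi\|E\|_F^2]$ with $\|(iy-G_0)^{-1}E\|\le\frac12$. For integers $l$ put

$$z_l=2l+iy,\qquad Z_l=(z_l-G)^{-1},\qquad Z_l^0=(z_l-G_0)^{-1}.$$

We have $\|Z_l^0\|\le1/\max(1,2|l|-1)$. Also $\|Z_l\|\le2$. For $l=0$ this follows from the choice of $y$, and for $l\ne0$ it follows from $\|V\|\le3/2$. The identity

$$Z_l-Z_l^0=Z_l^0EZ_l^0+Z_l^0EZ_lEZ_l^0$$

and (3.10) now give

$$|\operatorname{tr}Z_l-\operatorname{tr}Z_l^0|=O\big(1/(1+l^2)\big). \tag{3.11}$$

Consider the function

$$h(\lambda)=\operatorname{Im}\sum_{l\in\mathbf Z}\frac{(-1)^l}{\lambda-z_l}=\operatorname{Im}\frac{\pi}{2\sin(\pi(\lambda-iy)/2)}.$$

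It vanishes on the lines $\operatorname{Re}\lambda=\pm1$, and hence on the spectrum of $G_0$. Summing (3.11) with alternating signs therefore gives $\sum_ih(\beta_i)=O(1)$. For real $x\in[-1,1]$,

$$h(x)=\frac\pi2\,\frac{\cos(\pi x/2)\sinh(\pi y/2)}{\sin^2(\pi x/2)+\sinh^2(\pi y/2)}.$$

Since $1\le y=O(1)$ and $\cos(\pi x/2)\ge(1-x^2)/2$, we conclude that $\sum_i(1-\beta_i^2)=O(1)$. Consequently

$$\|K\|_F^2=\operatorname{tr}V^2-\operatorname{tr}G^2=\sum_i(1-\beta_i^2)-m=O(1).$$

In a Schur basis $G=B+N$, where $B=\operatorname{diag}(\beta_i)$, $N$ is strictly upper triangular, and $\|N\|_F^2=2\|K\|_F^2$. Let $z$ be at distance at least $\varepsilon$ from $[-1,1]$. The squared singular values of $I-(z-B)^{-1}N$ have product 1, and their sum is at most $n+\|N\|_F^2/\varepsilon^2$. Applying $x\le e^{x-1}$ to the $n-1$ largest of them yields Carleman's estimate

$$\|(z-G)^{-1}\|\le\varepsilon^{-1}\exp\big(\tfrac12+\|K\|_F^2/\varepsilon^2\big). \tag{3.12}$$

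*Step 3. A decay estimate.*

Put $R=rI-V\succeq0$ and $\Theta(s)=R^{1/2}e^{sG/2}R^{1/2}$ for $s\ge0$. Apply (3.7) with $f(x)=r-x$ and use (3.9). This gives

$$\|\Theta(s)\|_F^2=r^2m+\frac{n-m}{2}\big[(r-1)^2e^s+(r+1)^2e^{-s}\big].$$

At $s=0$ it shows that $\frac{n-m}2(r+1)^2\le\operatorname{tr}R^2$. Expanding the square, we obtain

$$\|\Theta(s)-e^{-s/2}R\|_F^2\le r^2m+\frac{c^2e^s}{2n}-2e^{-s/2}\operatorname{tr}\big[R^2(e^{sG/2}-e^{-s/2}I)\big]. \tag{3.13}$$

We claim that the trace in (3.13) is $O((1+s^2)e^{rs/2})$. Let $\Pi=\frac12(I-S)$. By Step 1 and the bound $n(r-1)^2=O(1)$, we have $\|R^2-(r+1)^2\Pi\|_1=O(1)$. Since $\|e^{sG/2}\|\le e^{rs/2}$, it suffices to prove the claim with $\Pi$ in place of $R^2$.

Put $H=G-S$ and $\sigma=s/2$. By Steps 1 and 2, $\|H\|_F=O(1)$. Two applications of Duhamel's formula give

$$e^{\sigma G}=e^{\sigma S}+\int_0^\sigma e^{(\sigma-u)S}He^{uS}\,du+\int_0^\sigma\!\!\int_0^ue^{(\sigma-u)S}He^{(u-v)G}He^{vS}\,dv\,du.$$

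Multiply by $\Pi$ and take traces. The first term gives $e^{-\sigma}\operatorname{tr}\Pi$, which cancels in the claim. The second gives $\sigma e^{-\sigma}\operatorname{tr}\Pi(V-S)=O(1)$, because $\operatorname{tr}\Pi K=0$. The third is at most $\frac12\sigma^2e^{r\sigma}\|H\|_F^2$ in modulus. This proves the claim.

Now put

$$A=\tfrac12(rI-G),\qquad \theta(s)=R^{1/2}e^{-sA}R^{1/2}=e^{-rs/2}\Theta(s).$$

Multiplying (3.13) by $e^{-rs}$ and using $r\ge1$, we find that

$$\|\theta(s)\|=O\big((1+s)e^{-s/2}+n^{-1/2}\big)\qquad\text{uniformly in }s\ge0. \tag{3.14}$$

*Step 4. The eigenvalue $\beta$ is incompatible with (3.14).*

The Laplace transform of $\theta$ is the rational function

$$F(z)=R^{1/2}(z+A)^{-1}R^{1/2}.$$

By (3.12), it is bounded on compact subsets of $\mathbf C\setminus(-\infty,0]$, uniformly in $n$. Since $R=(A^T-z)+(A+z)$, for nonreal $z$ we have

$$(I-F(-z))^T(I-F(z))=I. \tag{3.15}$$

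Let $a=(r-\beta)/2$. For large $n$ it lies in $[1/6,2/5]$. Take a real unit vector $w$ with $A^Tw=aw$. Then $Rw=(A+a)w$ and $w^TRw=2a$. Thus the unit vector $\xi=R^{1/2}w/\sqrt{2a}$ satisfies

$$F(a)\xi=\xi. \tag{3.16}$$

Split $\theta=\theta_1+\theta_2$ in proportion to the two terms in (3.14), so that $\|\theta_1(s)\|=O((1+s)e^{-s/2})$ and $\|\theta_2(s)\|=O(n^{-1/2})$. The Laplace transform $F_1$ of $\theta_1$ is analytic in $\operatorname{Re}z>-\frac12$. It is bounded on compact subsets of that half-plane, uniformly in $n$. Moreover,

$$\|F(z)-F_1(z)\|=O\big(n^{-1/2}/\operatorname{Re}z\big)\qquad\text{for }\operatorname{Re}z>0. \tag{3.17}$$

The functions $F-F_1$ are thus locally uniformly bounded on the connected domain

$$\Omega=\{\operatorname{Re}z>-\tfrac12\}\setminus(-\tfrac12,0].$$

Fix $z_0\in\Omega$, and choose unit vectors $u_n,v_n$ that attain the norm of $(F-F_1)(z_0)$. Vitali's theorem, applied to the scalar functions $u_n^*(F-F_1)v_n$, shows that $\|(F-F_1)(z_0)\|\to0$.

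Finally, consider

$$\psi_n(z)=\xi^T(I-F_1(-z))^T(I-F_1(z))\xi.$$

These functions are analytic and locally uniformly bounded in the strip $|\operatorname{Re}z|<\frac12$. By (3.15), they tend to 1 at every nonreal point of the strip. By Vitali's theorem, they tend to 1 uniformly on $[1/6,2/5]$. But (3.16) and (3.17) give $\psi_n(a)\to0$. This contradiction completes the proof. ∎

**Theorem 3.1** *Let problem (1.1) be strictly feasible, of order $n$ and with defect $d>0$. Let $\rho$ be given by (3.5).*

1. *For every $n$, $\rho>1/(8n)$.*
2. *For each integer $k\ge1$ there is an $n_k$, depending only on $k$, such that*
$$\rho\ge\frac{\min(d,k)}{4n}\qquad\text{whenever }n\ge n_k.$$
*If $n\ge n_k$ and $\rho<k/(4n)$, then exactly $d$ of the $t_i$ equal $1/2$, and the others lie outside $(0,1)$.*
3. *If (1.1) is a semidefinite program and $n\ge\max(n_2,4)$, then*
$$\rho\ge\big(\sqrt{2p+1}-\sqrt{2p}\big)^2,\qquad p=\lfloor(n-1)/2\rfloor.$$

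**Proof:** In the first case of Lemma 3.2, exactly $d$ of the $t_i$ equal $1/2$ and the others lie outside $(0,1)$. Then (3.6) gives

$$n\rho\ge d(1-\bar\alpha/2)^2\ge d/4. \tag{3.18}$$

For part 1 we may therefore assume the second case, so $n\ge2$. The terms of (3.6) are the nonnegative numbers $1-\bar\alpha+\bar\alpha^2t_i(1-t_i)$. Their sum is at least their Euclidean norm. Since $\sum_it_i(1-t_i)\ge0$, inequality (3.8) gives $n\rho\ge\bar\alpha^2\sqrt2/9$. If $n\rho\le1/8$, then $1-\bar\alpha\le\rho\le1/16$. This implies $n\rho\ge(15/16)^2\sqrt2/9>1/8$, a contradiction.

For part 2, take $n_k=\max(k,N(2k))$, and suppose that $n\ge n_k$ and $n\rho<k/4$. By (3.5), $1-\bar\alpha<k/(4n)\le1/4$. Hence

$$m<k/\bar\alpha^2\le2k,\qquad \|V\|\le1+2(1-\bar\alpha)/\bar\alpha\le1+k/n.$$

Lemma 3.4 excludes the second case of Lemma 3.2. Both assertions now follow from the first paragraph.

For part 3, the stated bound is less than $1/(8p)\le1/(2n)$. We may thus assume $n\rho<1/2$. As just shown with $k=2$, the first case of Lemma 3.2 then holds. Now $m=0$, so $2\sum_j\kappa_j=d\ge1$, and there are at most $p$ pairs. Hence $\|V\|^2\ge1+1/(2p)$, and

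$$\rho=\frac{\|V\|-1}{\|V\|+1}\ge\frac{\sqrt{2p+1}-\sqrt{2p}}{\sqrt{2p+1}+\sqrt{2p}}=\big(\sqrt{2p+1}-\sqrt{2p}\big)^2.\qquad∎$$

By Corollary 3.1, these are lower bounds for $\liminf\mu_{k+1}/\mu_k$ in every run of Algorithm 2.1 that satisfies (A1)–(A2), however much work is spent on centering.

## 4 Examples

We assemble central paths from small blocks. The scalar block $[a]$ is $X(\mu)=\mu^a$. For $a<b$ and $\kappa>0$, the block $[a,b;\kappa]$ is

$$X(\mu)=\begin{pmatrix}\sqrt{1+\kappa}\,\mu^a&\sqrt\kappa\,\mu^{(a+b)/2}\\ \sqrt\kappa\,\mu^{(a+b)/2}&\sqrt{1+\kappa}\,\mu^b\end{pmatrix}.$$

In both cases we put $Y(\mu)=\mu X(\mu)^{-1}$. The indicators are the roots $t$ of $\det(\mu X'-(1-t)X)=0$. They do not depend on $\mu$, and are

$$1-a\quad\text{for }[a],\qquad 1-\frac{a+b}2\pm\frac{b-a}2\sqrt{1+\kappa}\quad\text{for }[a,b;\kappa]. \tag{4.1}$$

With $\lambda=\mu/\nu$, the two kinds of block contribute respectively

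$$\lambda^a\qquad\text{and}\qquad(1+\kappa)(\lambda^a+\lambda^b)-2\kappa\lambda^{(a+b)/2} \tag{4.2}$$

to $X(\mu)\bullet Y(\nu)/\nu$.

Suppose that all powers other than $\lambda^0$ and $\lambda^1$ cancel in a direct sum of blocks. Then $(X(\mu)-X(1))\bullet(Y(\nu)-Y(1))=0$ for all $\mu,\nu$. Let $L$ be the span of the matrices $X(\mu)-X(1)$. The direct sum is then the central path of the semidefinite program

$$\text{minimize }Y(1)\bullet X\quad\text{subject to }X\in X(1)+L,\quad X\succeq0.$$

By (3.4), its defect is the number of diagonal exponents that lie in $(0,1)$.

**Example 4.1 (The bounds are attained).** Consider the LCP with $y_i=x_i$ for $i\le d$ and $y_i=1$ for $i>d$. Its indicators are $1/2$ and 0, so $\rho=d/(4n)$. Thus part 2 of Theorem 3.1 is sharp for every $d\le k$.

For $n\ge3$, take the block $[\frac12]$, together with $p$ copies of $[0,1;\frac1{2p}]$ and, if $n$ is even, the block $[0]$. The terms in $\lambda^{1/2}$ cancel. We obtain a semidefinite program of order $n$ with $d=1$ and $\|V\|^2=1+1/(2p)$. It attains the bound in part 3.

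**Example 4.2 (A restriction on $n$ is necessary).** Let $n=2$ and define $\mathcal F$ by

$$X_{11}=1,\qquad Y_{22}=X_{12},\qquad X_{22}=-2Y_{12}.$$

The subspace $\mathcal L$ has dimension 3, and $U\bullet U'=0$ on it. With $u=\mu^{1/3}$, the central path is

$$X=\begin{pmatrix}1&u\\u&2u^2\end{pmatrix},\qquad Y=\begin{pmatrix}2u^3&-u^2\\-u^2&u\end{pmatrix}.$$

This is a diagonal rescaling of $[0,\frac23;1]$. Hence $d=1$, the indicators are $(2\pm\sqrt2)/3$, and

$$n\rho=2\Big(1-\frac3{2+\sqrt2}\Big)=3\sqrt2-4=0.2426\ldots<\tfrac14.$$

Direct sums of this problem have $d=n/2$ and $\rho<d/(4n)$ for every even $n$. So the bound $d/(4n)$ does not hold with a threshold on $n$ that is independent of $d$. In the problem of order two, the left side of (3.8) equals $2/9$. The constant in (3.8) is therefore optimal up to a factor of at most $\sqrt2$.

**Example 4.3 (The indicators misidentify the degenerate part).** The three blocks in Table 1 contribute $3+3\lambda$ in total. They define a semidefinite program with $n=6$ and $d=4$. No indicator equals $1/2$. The values 0 and 1 occur only in the block on which both $X$ and $Y$ vanish at every solution.

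| Block | Rank of $X^*$ | Rank of $Y^*$ | Tapia indicators |
|---|---|---|---|
| $[0,\frac12;2]$ | 1 | 0 | $(3\pm\sqrt3)/4$ |
| $[\frac14,\frac34;3]$ | 0 | 0 | $0,\ 1$ |
| $[\frac12,1;2]$ | 0 | 1 | $(1\pm\sqrt3)/4$ |

Table 1: The indicators along the central path of a degenerate program of order six

The same failure can affect almost the whole problem.

**Proposition 4.1** *For infinitely many $n$ there is a strictly feasible semidefinite program of order $n$ with $d\ge n-2\log_2n$ such that, at every central point, at least $n-4\log_2n$ Tapia indicators equal 0 or 1.*

**Proof:** Let $\ell\ge3$, $a=2^{-\ell}$, $q=2^\ell-4$, and $1+\kappa=(1-2a)^{-2}$. Take $q$ copies of $[a,1-a;\kappa]$. By (4.1), their indicators are 0 and 1. Define

$$\kappa_\ell=\tfrac12q(1+\kappa),\qquad \kappa_j=\tfrac12(1+\kappa_{j+1})\quad(2\le j<\ell).$$

For $j=2,\dots,\ell$, add the blocks $[0,2^{1-j};\kappa_j]$ and $[1-2^{1-j},1;\kappa_j]$. By (4.2), the powers $\lambda^{2^{-j}}$ and $\lambda^{1-2^{-j}}$ cancel for all these $j$.

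Since $\kappa_2=1+4a(\kappa_\ell-1)$, the remaining coefficient of $\lambda^{1/2}$ is

$$2(1+\kappa_2)-2q\kappa=\frac{16a^2}{1-2a}.$$

One more block, $[0,1;8a^2/(1-2a)]$, cancels it. The resulting program has $n=2q+4\ell-2\ge2^\ell$ and $d=n-2\ell$. At least $2q\ge n-4\ell$ of its indicators equal 0 or 1. ∎

## 5 Conclusion

The two conclusions of [3] extend differently to strictly feasible monotone semidefinite complementarity problems. Along asymptotically centered iterates the Tapia indicators still converge, and their limits all lie in $\{0,1\}$ exactly when a strictly complementary solution exists. They can, however, assign the values 0 and 1 to almost all degenerate directions.

The loss of one quarter persists. For all sufficiently large $n$, the least $Q_1$-factor of Algorithm 2.1 under (A1)–(A2), over degenerate problems of order $n$, is $1/(4n)$. Over degenerate semidefinite programs it is $(\sqrt{2p+1}-\sqrt{2p})^2$, where $p=\lfloor(n-1)/2\rfloor$.

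We do not know whether $n=2$ is the only exception to the bound $1/(4n)$, or whether the bound for semidefinite programs holds for every $n\ge3$. Iterates that merely stay in a wide neighborhood of the central path are not covered by our analysis.

## References

[1] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257, 2023.

[2] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro. Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Mathematical Programming*, 103:487–514, 2005.

[3] A. S. El-Bakry, R. A. Tapia, and Y. Zhang. On the convergence of the Tapia indicators in the absence of strict complementarity. Technical Report TR93-39, Rice University, 1993.

[4] D. Goldfarb and K. Scheinberg. Interior point trajectories in semidefinite programming. *SIAM Journal on Optimization*, 8:871–886, 1998.

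[5] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[6] M. S. Livšic. *Operators, Oscillations, Waves (Open Systems)*. American Mathematical Society, 1973.

[7] M. Kojima, M. Shida, and S. Shindoh. Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. *Mathematical Programming*, 80:129–160, 1998.

[8] M. Kojima, S. Shindoh, and S. Hara. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM Journal on Optimization*, 7:86–125, 1997.

[9] Z.-Q. Luo, J. F. Sturm, and S. Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM Journal on Optimization*, 8:59–81, 1998.

[10] S. Mizuno. A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Mathematics of Operations Research*, 21:382–400, 1996.

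[11] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[12] R. D. C. Monteiro and S. J. Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications*, 3:131–155, 1994.

[13] Yu. E. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22:1–42, 1997.

[14] B. Reznick. Forms derived from the arithmetic-geometric inequality. *Mathematische Annalen*, 283:431–464, 1989.

[15] S. Sremac, H. J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. *SIAM Journal on Optimization*, 31:812–836, 2021.

[16] J. F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. *Mathematics of Operations Research*, 24:72–94, 1999.

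[17] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248, 2000.

[18] R. A. Tapia. On the role of slack variables in quasi-Newton methods for constrained optimization. In L. C. W. Dixon and G. P. Szegö, editors, *Numerical Optimization of Dynamic Systems*, pages 235–246. North-Holland, 1980.
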